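# Necessary and Sufficient Conditions for Asymptotic Normality under the F-Statistic Stopping Rule for Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Summary.** A scalar Robbins-Monro process with i.i.d. errors of finite variance and steps $A_n/n$, where $A_n\to A$ and $2AM'(\theta)>1$, is stopped by the rule of Stroup and Braun with window length $k$. For their boundaries, which approach $\frac12$ at rate $k^{-1/2}$, the studentized stopped process is shown to be asymptotically standard normal if and only if the gain $A$ is optimal, or the errors have infinite fourth moment, or their third moment vanishes. For non-discrete errors with $E\varepsilon^2\log\log(3+|\varepsilon|)<\infty$, the same condition is necessary and sufficient for the normal approximation to hold uniformly over all boundaries bounded away from a natural lower limit.

## 1. Introduction

Stroup and Braun [1982] stop the process of Robbins and Monro [1951] when the mean square of the last $k$ responses, divided by a variance estimate, falls below a boundary $c_k$. Their Theorem 5 yields asymptotic normality at the stopping time when $c_k-\frac12$ is a multiple of $k^{-1/2}$. It requires a finite fourth moment, a zero third moment, the exactly optimal gain $1/M'(\theta)$, and a quadratic remainder for the regression function $M$ at its root $\theta$.

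The other stopping theory known to us concerns different rules. For the fixed-width rules of Sielken [1973], Yin [1990] and Glynn and Whitt [1992], the normalized stopping time has a constant limit. Blanchet, Glynn and Yang [2026] allow a random limit. They assume a joint functional limit theorem for the estimator and its scale, and estimate the terminal distribution by subsampling. Confidence sequences (Aolaritei et al. [2026]) give bounds valid at all stopping times, but not a limit law. These results do not determine when the ordinary normal interval is correct under the $F$-statistic rule.

We answer that question for i.i.d. errors, allowing adaptive gains and requiring of $M$, locally, only a derivative at $\theta$. Theorem 1 assumes only a finite variance and treats the boundaries of Stroup and Braun. It shows that *either* an optimal limiting gain *or* a zero third moment suffices, as does an *infinite* fourth moment. In every other case the limit has nonzero mean. In particular, the efficient adaptive schemes of Lai and Robbins [1979, 1981] give valid intervals for every error law of finite variance. Stroup and Braun left the extension to those schemes open.

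Theorem 2 extends the characterization to other boundaries under an iterated-logarithm moment condition. For non-discrete errors it covers fixed boundaries below $\frac12$, where the stopping time is exponentially large in $k$ and weak convergence on the scale $k$ gives no information.

## 2. Background and Preliminary Results

### 2.1 Notation

The target response is zero. At level $x_n$ we observe $y_{n,j}=M(x_n)+\varepsilon_{n,j}$, $j=1,2$, with average $\bar y_n$. Starting from a constant $x_1$, set
$$x_{n+1}=x_n-A_n\bar y_n/n. \tag{2.1}$$
Let $\mathcal F_n$ be generated by the first $n$ pairs of errors. The estimates of the error variance $\sigma^2$ and of the slope are
$$s_n^2=\frac1{2n}\sum_{i\le n}(y_{i,1}-y_{i,2})^2,\qquad b_n=\frac{\sum_{i\le n}\bar y_i(x_i-\bar x_n)}{\sum_{i\le n}(x_i-\bar x_n)^2},$$
where $\bar x_n$ is the mean of $x_1,\dots,x_n$. The stopping time is
$$N=N_k(c_k)=\inf\Big\{n\ge k:\ \sum_{i=n-k+1}^n\bar y_i^2<c_k\,ks_n^2\Big\}. \tag{2.2}$$
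We study $\zeta_N$, where
$$\zeta_n=\sqrt n\,(x_n-\theta)/\hat\tau_n,\qquad \hat\tau_n^2=A_n^2s_n^2/\{2(2A_nb_n-1)\}.$$
We put $\zeta_N=0$ whenever it is undefined.

In the proofs $\theta=0$, and $C$ denotes constants independent of $k$ and $n$. Write $\lambda_k=2c_k$ and
$$\xi_i=\frac{\varepsilon_{i,1}+\varepsilon_{i,2}}{\sigma\sqrt2},\quad \eta_i=\frac{\varepsilon_{i,1}-\varepsilon_{i,2}}{\sigma\sqrt2},\quad e_i=\max_j\frac{|\varepsilon_{i,j}|}{\sigma},\quad m_i=\frac{\sqrt2M(x_i)}\sigma,$$
$$S_n=\sum_{i=n-k+1}^n\xi_i^2,\qquad S_n^*=\sum_{i=n-k+1}^n(\xi_i+m_i)^2,\qquad V_n=\sum_{i\le n}\eta_i^2 .$$
The criterion in (2.2) becomes
$$S_n^*<\lambda_kkV_n/n. \tag{2.3}$$
A *test function* is a bounded Lipschitz $f$ with $\int f\,d\Phi=0$, where $\Phi$ is the standard normal distribution function.

We shall twice condition on the large errors. Given constants $B_i$, call the index $i$ *hidden* if $e_i\le B_i$. Let $\mathcal G$ be generated by the set of hidden indices and by the error pairs at all other indices. The pairs remain independent given $\mathcal G$. For a variable $\psi$ such as $\xi_i$, $S_n$ or $V_n$, write
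$$\psi''=E(\psi\mid\mathcal G),\qquad \psi'=\psi-\psi''.$$
If $\psi$ depends on the $i$-th pair alone, so do $\psi'$ and $\psi''$.

### 2.2 Assumptions

**A1:** *$A_n>0$ is $\mathcal F_{n-1}$-measurable and converges a.s. to a constant $A$, with $\beta=AM'(\theta)>\frac12$.*

**M1:** *$M$ is Borel, $M(\theta)=0$, and $(x-\theta)M(x)$ has a positive infimum on $\delta<|x-\theta|<1/\delta$ for each $\delta\in(0,1)$.*

**M2:** *$|M(x)|\le C(1+|x|)$.*

**M3:** *$M$ is differentiable at $\theta$.*

**E1:** *The $\varepsilon_{n,j}$ are independent copies of a variable $\varepsilon$ with mean $0$ and variance $\sigma^2\in(0,\infty)$.*

**E2:** *$E\varepsilon^2\log\log(3+|\varepsilon|)<\infty$.*

All except E2 are in force throughout. They imply $x_n\to\theta$ a.s., by the almost-supermartingale theorem of Robbins and Siegmund [1971].

### 2.3 Linearization

Fix $0<\gamma<\min(\frac12,\beta-\frac12)$. For a sequence $W$ with $W_0=0$, define
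$$\|W\|_n=\max_{1\le m\le n}(m/n)^\gamma\frac{|W_m|}{\sqrt m},\qquad (\mathcal LW)_n=\sum_{i\le n}(i/n)^{\beta-1}(W_i-W_{i-1}).$$
Summation by parts gives $|(\mathcal LW)_n|\le|W_n|+Cn^{1-\beta}\sum_{i<n}i^{\beta-2}|W_i|$. This proves the first of the inequalities
$$\|\mathcal LW\|_n\le C\|W\|_n,\qquad \|W\|_m\le(n/m)^\gamma\|W\|_n\quad(m\le n), \tag{2.4}$$
and the second is immediate. If $W$ is a martingale and $g_m\ge0$ is nonincreasing, summation by parts and Doob's inequality give
$$E\sup_mg_m^2W_m^2\le16\sum_ig_i^2E(W_i-W_{i-1})^2. \tag{2.5}$$

A *multiplier* is a predictable sequence $h$ with $|h_i|\le1$. Put $U_n^h=\sum_{i\le n}h_i\xi_i$, and write $U$ when $h\equiv1$. By (2.5),
$$E\|U^h\|_n^2\le C. \tag{2.6}$$
Finally, set
$$Z_n=\{(2\beta-1)/n\}^{1/2}(\mathcal LU)_n,\qquad \tilde x_n=-\sqrt2\,nx_{n+1}/(A\sigma).$$

**Lemma 1.** *For each $\delta>0$ there is a multiplier $h$ such that, almost surely,*
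$$\|\tilde x-\mathcal LU\|_n\le C\delta\|U^h\|_n+o(1)(1+\|U\|_n),$$
*where $C$ is nonrandom and independent of $\delta$.*

*Proof.* Let $\beta_n=A_nM(x_n)/x_n$, interpreted as $\beta$ if $x_n=0$. Then $\beta_n\to\beta$, and (2.1) gives
$$\tilde x_n=\Big(1+\frac{1-\beta_n}{n-1}\Big)\tilde x_{n-1}+\frac{A_n}A\xi_n=\Big(\frac n{n-1}\Big)^{1-\beta}\tilde x_{n-1}+\frac{A_n}A\xi_n+o(1)\frac{\tilde x_{n-1}}n .$$
Take $h_n=(A_n/A-1)/\delta$ when this lies in $[-1,1]$, and $h_n=0$ otherwise. Then $\tilde x=\mathcal L(U+\delta U^h+W)$, where the increments of $W$ are eventually $o(1)\tilde x_{n-1}/n$. Since $0<\gamma<\frac12$, summing them gives $\|W\|_n\le o(1)(1+\|\tilde x\|_n)$. Apply (2.4), and absorb the term $o(1)\|\tilde x-\mathcal LU\|_n$ on the left. ∎

### 2.4 Estimating Variance and Slope

Results of the following kind are due to Lai and Robbins [1979, 1981]. We give a proof under the present assumptions.

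**Lemma 2.** *Almost surely, $\hat\tau_n^2\to\tau^2=A^2\sigma^2/\{2(2\beta-1)\}$, and both $\sum_{i\le n}m_i^2$ and $\sum_{i\le n}m_i\xi_i$ are $O(\log n)$.*

*Proof.* Truncating $\xi_i$ at $\sqrt i$ and recentering changes $U_n^h$ by $O(\sqrt n)$ a.s. By Rosenthal's inequality, the maximum of the truncated martingale up to time $n$ has fourth moment $O(n^2)$. The Borel-Cantelli lemma along powers of 2 now gives $U_n^h=O(\sqrt n(\log n)^{1/3})$. By Lemma 1, $x_n=O(n^{-1/2}(\log n)^{1/3})$.

Squaring (2.1) and summing, we obtain
$$nx_{n+1}^2=\sum_{i\le n}(1-2\beta_i)x_i^2-\sqrt2\sigma\sum_{i\le n}A_ix_i\xi_i+\sum_{i\le n}A_i^2\bar y_i^2/i .$$
The left side is $o(\log n)$, and the last sum is asymptotic to $\frac12A^2\sigma^2\log n$. For predictable $g_i$, the martingale strong law gives $\sum g_i\xi_i=o(\sum g_i^2)+O(1)$. Hence $\sum_{i\le n}x_i^2\sim\tau^2\log n$, and the assertions about $m_i$ follow.

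Likewise $\sum_{i\le n}\bar y_ix_i\sim M'(0)\sum_{i\le n}x_i^2$. The centering terms in the numerator and denominator of $b_n$ are $O((\log n)^{2/3})$, so $b_n\to M'(0)$. Finally, $s_n^2=\sigma^2V_n/n\to\sigma^2$. ∎

Consequently, for fixed $L$,
$$\max_{k\le n\le Lk}|S_n^*-S_n|=O(\log k)\quad\text{a.s.} \tag{2.7}$$
Call random indices $\nu_k\to\infty$ *regular* if they are finite with probability tending to one and
$$\lim_{x\to\infty}\sup_h\limsup_kP(\|U^h\|_{\nu_k}>x)=0 .$$
Since $\sqrt n(x_{n+1}-x_n)\to0$ a.s., Lemmas 1 and 2 show that for regular indices
$$\zeta_{\nu_k}+Z_{\nu_k}\to0\quad\text{in probability.} \tag{2.8}$$
By (2.4) and (2.6), indices $\nu_k\ge k$ are regular whenever $\nu_k/k$ is tight.

## 3. Properties of the Rule for Boundaries near One Half

### 3.1 The Condition for Asymptotic Normality

The decisive condition is
$$\beta=1,\qquad\text{or}\qquad E\varepsilon^4=\infty,\qquad\text{or}\qquad E\varepsilon^4<\infty\ \text{ and }\ E\varepsilon^3=0. \tag{C}$$

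**Theorem 1.** *Assume A1, M1–M3 and E1, and let $\sqrt k(2c_k-1)\to a\in\mathbb R$. Then $N/k$ is tight, and $\zeta_N$ is asymptotically standard normal if and only if* (C) *holds. If* (C) *fails, $\zeta_N$ has a limit distribution whose mean is nonzero and has the sign of $(\beta-1)E\varepsilon^3$.*

This covers the boundaries (3.17) of Stroup and Braun, and also their chi-squared percentile boundaries. The proof needs three lemmas.

By Donsker's theorem and summation by parts, $Z_{[kt]}$ converges weakly on compact subsets of $[1,\infty)$ to
$$Z(t)=\sqrt{2\beta-1}\;t^{1/2-\beta}Y(t),\qquad Y(t)=\int_0^ts^{\beta-1}dB(s),$$
where $B$ is the Brownian limit of $k^{-1/2}U_{[kt]}$. The possible singularity at zero is harmless, because the terms $i\le\delta k$ contribute variance $O(\delta^{2\beta-1})$. Each $Z(t)$ is standard normal.

**Lemma 3.** *Suppose that for all test functions $f$ and all $1\le s\le t$,*
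$$E[f(Z_{[kt]});\,N\le ks]\to0. \tag{3.1}$$
*Then $E[f(\zeta_N);\,N\le Lk]\to0$ for every integer $L\ge1$ and every test function $f$.*

*Proof.* The index $\min(N,Lk)$ is regular, so we may replace $\zeta_N$ by $-Z_N$. Take a partition $1=t_0<\dots<t_p=L$. On $\{kt_{i-1}<N\le kt_i\}$ replace $Z_N$ by $Z_{[kt_i]}$, and keep $Z_k$ on $\{N=k\}$. The resulting expectation tends to zero by (3.1). Since $Z(\cdot)$ is continuous, the upper limit of the replacement error vanishes with the mesh. ∎

### 3.2 Errors with a Finite Fourth Moment

Write $\xi_i^2-1=q_i+r_i$ and $\eta_i^2-1=q_i-r_i$, where
$$q_i=\frac{\varepsilon_{i,1}^2+\varepsilon_{i,2}^2}{2\sigma^2}-1,\qquad r_i=\frac{\varepsilon_{i,1}\varepsilon_{i,2}}{\sigma^2}.$$
Under E1 alone, $r_i$ has variance 1 and is uncorrelated with $\xi_i$. If $E\varepsilon^4<\infty$, the normalized partial sums of $(\xi_i,q_i,r_i)$ converge to a Brownian motion $(B,Q,R)$. Here $R$ is standard and independent of $(B,Q)$, and
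$$\operatorname{Cov}(B(1),Q(1))=\rho=E\varepsilon^3/(\sqrt2\sigma^3).$$
Define
$$X(t)=(Q+R)(t)-(Q+R)(t-1)-\frac{(Q-R)(t)}t,\qquad T=\inf\{t\ge1:X(t)<a\}. \tag{3.2}$$

**Lemma 4.** *Let $E\varepsilon^4<\infty$ and $\sqrt k(\lambda_k-1)\to a\in\mathbb R$. Then $T<\infty$ a.s., and $(N/k,\zeta_N)$ converges in distribution to $(T,-Z(T))$. If $\rho(\beta-1)=0$, then* (3.1) *holds. Otherwise $-EZ(T)$ is nonzero and has the sign of $\rho(\beta-1)$.*

*Proof.* By (2.7), the process $k^{-1/2}(S_n^*-\lambda_kkV_n/n)$, with $n=[kt]$, converges to $X(t)-a$ jointly with $Z_{[kt]}$.

Decompose $R$ on $[0,t]$ into its bridge and its linear part. This exhibits $\min_{[1,t]}X$ as $2R(t)/t$ plus an independent variable, so the minimum has no atom. The indicators of $\{N\le kt\}$ therefore converge in distribution to those of $\{T\le t\}$, jointly for finitely many $t$ and jointly with the processes. Considering integer times only, we have
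$$P(T>2n)\le P\Big(\max_{n<j\le2n}|(Q-R)(j)|/j>1\Big)+P\{(Q+R)(1)\ge a-1\}^n=O(1/n).$$
Together with (2.8), this proves the first assertion. By scaling, $\sup_{[2^j,2^{j+1}]}|Z|$ has a finite second moment independent of $j$. The tail bound and the Cauchy-Schwarz inequality thus give $E|Z(T)|<\infty$.

For $1\le u\le t$,
$$\begin{aligned}\phi(u):=\operatorname{Cov}(Y(t),X(u))&=\frac\rho\beta\{u^\beta-(u-1)^\beta-u^{\beta-1}\}\\&=\frac\rho\beta(u-1)\{u^{\beta-1}-(u-1)^{\beta-1}\},\end{aligned} \tag{3.3}$$
with $\phi(1)=0$. If $\rho(\beta-1)=0$, then $\phi\equiv0$. In that case $Z(t)$ is independent of $\{X(u):u\le t\}$, and (3.1) follows.

Suppose $\rho(\beta-1)>0$; the other sign is symmetric. Then $\phi(u)>0$ for all $u>1$. On $[1,t]$ write $X=X^\circ+\phi\,Y(t)/\operatorname{Var}Y(t)$, with $X^\circ$ independent of $Y(t)$. It follows that $P(T\le t\mid Y(t)=y)$ is nonincreasing in $y$, and hence
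$$E[Y(t);\,T\le t]\le0 .$$
For $t>1$ this conditional probability tends to 1 as $y\to-\infty$. For $t$ close to 1 it is not identically 1, since $P(T>1)\ge P(2R(1)>a)>0$. The inequality is therefore strict for such $t$. By Fubini's theorem and optional stopping,
$$EZ(T)=\sqrt{2\beta-1}\,(\beta-\tfrac12)\int_1^\infty t^{-\beta-1/2}E[Y(t);\,T\le t]\,dt<0.\qquad∎$$

### 3.3 Errors with an Infinite Fourth Moment

Under domain-of-attraction hypotheses, asymptotic independence of a sum and a sum of squares is a known phenomenon; see Omey [2007]. Here the squares need not have any limit law, so we use concentration functions.

If $\psi_i$ are i.i.d. with infinite variance, then for every $K>0$,
$$\sup_xP\Big(\Big|\sum_{i\le n}\psi_i-x\Big|\le K\sqrt n\Big)\to0. \tag{3.4}$$
Indeed, let $\varphi$ be their characteristic function. Esseen's inequality (Petrov [1975], Chap. III) bounds the left side by $C\int_{-1}^1|\varphi(u/(K\sqrt n))|^n\,du$. Fatou's lemma gives $(1-|\varphi(t)|^2)/t^2\to\infty$ as $t\to0$, so the integral tends to zero. When $E\varepsilon^4=\infty$, (3.4) applies to both $\xi_i^2$ and $\eta_i^2$.

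**Lemma 5.** *Let $E\varepsilon^4=\infty$ and $\lambda_k\to1$. Then* (3.1) *holds. If also $\lambda_k-1=O(k^{-1/2})$, then $\limsup_kP(N>Lk)\le1/L$ for every integer $L\ge2$.*

*Proof.* Fix $s\le t$ and $\delta\in(0,1)$, and define $\mathcal G$ with all $B_i$ equal to a large constant $B_0$. Put
$$D_n=nS_n/(k\lambda_k)-V_n,$$
and define $D_n^*$ in the same way from $S_n^*$. The criterion is $D_n^*<0$. By (2.7) and Doob's inequality, $D_n^*-D_n=O_P(\log k)$ and $D_n'=O_P(\sqrt k)$, uniformly on $[k,ks]$. Split this range into $I_1$, where $n\le k(1+\delta)$, and the remainder $I_2$, which may be empty.

No window ending in $I_2$ contains an index $i\le\delta k$. Thus $\min_{I_2}D_n$ is $-V_{[\delta k]}$ plus an independent variable. By (3.4), the events $\{\min_{I_2}D_n^*<0\}$ and $\{\min_{I_2}D_n''<0\}$ differ with probability $o(1)$. The latter belongs to $\mathcal G$.

For $I_1$, let $\bar r_k=k^{-1/2}\sum_{i\le k}r_i'$. Since $S_k'-V_k'=2\sqrt k\,\bar r_k$,
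$$D_n'-2\sqrt k\,\bar r_k=\Big(\frac n{k\lambda_k}-1\Big)S_n'+(S_n'-S_k')-(V_n'-V_k').$$
The maximum absolute value of this expression over $I_1$ has $L^2$ norm at most $C(B_0)\sqrt k(\sqrt\delta+o(1))$.

Given $\mathcal G$, the vector $(Z'_{[kt]},\bar r_k)$ is a sum of independent centered terms that are uniformly $o(1)$. By the weighted law of large numbers, its conditional covariance converges in probability to a constant matrix $\Sigma(B_0)$. Its conditional law therefore converges in probability to $N(0,\Sigma(B_0))$. As $B_0\to\infty$, $\Sigma(B_0)$ tends to the identity, because $\xi_i'\to\xi_i$ and $r_i'\to r_i$ in $L^2$.

In particular, the conditional limit law of $\bar r_k$ has a bounded density. Hence there is a $\mathcal G$-measurable $\Gamma_k\in(-\infty,\infty]$ such that the probability that $\{N\le ks\}$ and $\{\bar r_k<\Gamma_k\}$ differ has an upper limit tending to zero with $\delta$. Moreover, $E(Z''_{[kt]})^2\to E(\xi_1'')^2$, which vanishes as $B_0\to\infty$. Let $k\to\infty$, then $\delta\to0$, then $B_0\to\infty$. This proves (3.1).

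For the second assertion, $S_k,S_{2k},\dots,S_{Lk}$ are i.i.d. By (3.4), their smallest pairwise distance, divided by $\sqrt k$, tends to infinity in probability. Since $\xi_i^2-\eta_i^2=2r_i$, the right side of (2.3) at $n=jk$ is
$$(S_k+\dots+S_{jk})/j+O_P(\sqrt k).$$
If the least of the $L$ sums has index $j\ge2$, it lies below this average by at least half the smallest distance. The criterion then holds at $jk$, apart from an event of probability $o(1)$. By symmetry, the first sum is the least with probability tending to $1/L$. ∎

*Proof of Theorem 1.* Lemmas 4 and 5 give tightness. Under (C) they also give (3.1), so Lemma 3 yields $Ef(\zeta_N)\to0$ for every test function. If (C) fails, apply the last assertion of Lemma 4. ∎

## 4. On the Choice of the Boundary

### 4.1 General Boundaries

Let $\lambda_*=\operatorname{ess\,inf}\xi_1^2$ and $c_*=\lambda_*/2$. Since $\xi_1$ has at least three support points, $c_*<\frac12$. If the error law is symmetric or has zero in its support, then $c_*=0$.

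**Theorem 2.** *Assume A1, M1–M3, E1 and E2. Suppose either that $\liminf c_k\ge\frac12$, or that the error law is not discrete and $\liminf c_k>c_*$. Then $P(N<\infty)\to1$, and $\zeta_N$ is asymptotically standard normal if and only if* (C) *holds or $\sqrt k\,|2c_k-1|\to\infty$.*

Applying this to arbitrary sequences $c_k\ge c_0$ gives a uniform statement.

**Corollary.** *Assume A1, M1–M3, E1 and E2, with errors that are not discrete, and fix $c_0>c_*$. Then*
$$\sup_{c\ge c_0}\ \sup_z\big|P(\zeta_{N_k(c)}\le z)-\Phi(z)\big|\to0$$
*if and only if* (C) *holds. In particular, this is so whenever $A_n\to1/M'(\theta)$ a.s.*

### 4.2 Stopping after Many Windows

Two lemmas precede the proof of Theorem 2. Let $H_m(y)=P(\psi_1+\dots+\psi_m<y)$, where the $\psi_i$ are bounded and i.i.d., with mean $\mu$ and variance $v^2>0$. We use two classical expansions.

* (Cramér; Petrov [1975], Chap. VIII.) If $0\le x=o(\sqrt m)$, then
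$$H_m(m\mu-xv\sqrt m)\sim(1-\Phi(x))\exp\{x^3m^{-1/2}\Lambda(x/\sqrt m)\},$$
where $\Lambda$ is analytic near zero.
* (Petrov [1965].) If $\psi_1$ is non-lattice, then $H_m(mz)\sim K(z)m^{-1/2}e^{-mI_\psi(z)}$ uniformly on compact subsets of $(\operatorname{ess\,inf}\psi_1,\mu)$. Here $K$ is positive and continuous, and the rate function $I_\psi$ is smooth with $I_\psi(\mu-)=0$.

Petrov's theorem is applied to moving sums with a fixed threshold by Fang and Siegmund [2016].

**Lemma 6.** *Let $y$ and $d\ge0$ vary as $m\to\infty$. Then $H_m(y+d)/H_m(y-d)\to1$ in either of the following cases:*

(a) $(1+d)^2\{1-\log H_m(y+d)\}=o(m)$;

(b) *$\psi_1$ is non-lattice, $d\to0$, and $\liminf y/m>\operatorname{ess\,inf}\psi_1$.*

*Proof.* We may pass to subsequences. In (a), write $y+d=m\mu-xv\sqrt m$. If $x$ is bounded above, the central limit theorem suffices, as $d=o(\sqrt m)$. If $x\to\infty$, Hoeffding's inequality gives $x^2\le-C\log H_m(y+d)$. Hence $x=o(\sqrt m)$ and $xd/\sqrt m\to0$, and the first expansion gives the result.

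In (b), use the second expansion if $\lim y/m<\mu$. Otherwise $-\log H_m(y+d)=o(m)$, and (a) applies. ∎

**Lemma 7.** *Assume E2, and let $1\ge\lambda_k\to\lambda\in(\lambda_*,1]$. If $\lambda<1$, assume that the errors are not discrete. Let $L_k\le k$ be integers tending to infinity, and put $n_0=L_kk$. There are integers $n_1\in[L_k^2k,2L_k^2k]$ with the following property. The first time $\nu>n_1$ at which* (2.3) *holds is finite with probability tending to one, and for every test function $f$,*
$$E\big|E(f(\zeta_\nu)\mid\mathcal F_{n_0})\big|\to0 .$$

*Proof.* We replace the criterion by events which, given $\mathcal G$, depend on only a few consecutive blocks of observations. We then apply Stein's method to the stopped sum.

*Step 1: Constants.* Let $I(y)=\sup_{t\ge0}\{-ty-\log Ee^{-t\xi_1^2}\}$. This function is continuous and strictly decreasing on $(\lambda_*,1]$, with $I(1)=0$. By Cramér's theorem, for $y\in(\lambda_*,1)$ the probability $P(\sum_{i\le m}\xi_i^2\le my)$ is at most $e^{-mI(y)}$ and equals $e^{-mI(y)+o(m)}$.

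Choose $y_1\in(\lambda_*,\lambda)$, then $b\in(I(\lambda),I(y_1))$, and then $\kappa\in(0,\frac14)$ with $(1-3\kappa)I(y_1)>b$. For a constant $B_0$, let $p=P(e_1>B_0)$, and let $\psi$ have the law of $\xi_1^2$ given $e_1\le B_0$. Take $B_0$ so large that $\psi$ is nondegenerate, is non-lattice if $\lambda<1$, and
$$\operatorname{ess\,inf}\psi<y_1,\qquad-\log(1-p)<\kappa I(y_1),\qquad2p^\kappa e^b<1 .$$

Put $\ell=[\kappa k]$ and $D=\lceil2/\kappa\rceil$. *Block $j$* is $((j-1)\ell,j\ell]$. Let $j_1=\lceil L_k^2k/\ell\rceil$ and $n_1=j_1\ell$. Define $\mathcal G$ by $B_i=-1$ for $i\le n_0$ and $B_i=(i/k)^{1/8}$ for $i>n_0$. Thus $\mathcal F_{n_0}\subset\mathcal G$. We take $k$ so large that $B_i\ge B_0$ for all $i>n_0$.

*Step 2: Localizing the criterion.* With probability tending to one,
$$|m_i|\le(ik)^{-1/4}\quad(i>n_0),\qquad|V_n'|\le\sqrt n\,(n/k)^{1/4},\quad V_n\le2n\quad(n>n_1). \tag{4.1}$$
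For the first bound, Lemma 1 gives $|m_{n+1}|\le Cn^{-1/2}(1+\|U\|_n+\|U^h\|_n)$ eventually. Summing (2.6) over powers of 2 and using (2.4) gives
$$E\sup_{n\ge n_0}(k/n)^{1/2}\|U^h\|_n^2\le CL_k^{-1/2}.$$
For the second bound, the increments of $V'$ are independent and centered, with variances at most $2(i/k)^{1/4}$; apply Kolmogorov's inequality on dyadic ranges. The third follows from the strong law.

On (4.1), Minkowski's inequality gives $|\sqrt{S_n^*}-\sqrt{S_n}|\le2(k/n)^{1/4}$ for $n>n_1$. Hence (2.3) holds if $S_n-\lambda_kkV_n''/n<-11\sqrt k(k/n)^{1/4}$, and fails if this difference is at least $11\sqrt k(k/n)^{1/4}$. For $j>j_1$ define
$$\Delta_j=\min_{n\in\text{block }j}\{S_n-\lambda_kkV_n''/n\},\qquad d_j=C_1\sqrt k\,j^{-1/4}.$$
For a suitable constant $C_1$, on (4.1) the criterion is met in block $j$ if $\Delta_j<-d_j$, and is not met there if $\Delta_j\ge d_j$.

Let $J$ be the first $j>j_1$ with $\Delta_j<-d_j$, and let $p_j=P(\Delta_j<-d_j\mid\mathcal G)$. Given $\mathcal G$, the variable $\Delta_j$ depends only on blocks $j-D,\dots,j$. Let $j(K)$ be the first $j$ with $\sum_{j_1<i\le j}p_i\ge K$, or infinity if there is none. Independence within residue classes modulo $D+1$ gives
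$$P(J>j(K)\mid\mathcal G)\le e^{-K/(D+1)},\qquad\sum_{j_1<j\le j(K)}p_j\le K+1. \tag{4.2}$$

Fix $y\in(\lambda_*,\lambda)$. With probability tending to one, $\lambda_kkV_n''/n-d_j>ky$ throughout all blocks $j>j_1$. Disjoint windows satisfy $S_n\le ky$ independently, each with probability $e^{-kI(y)+o(k)}$. Since $j_1=O(k^2)$, it follows that $P(J>e^{b'k})\to0$ for each $b'>I(\lambda)$. Thus $P(J\le j_2)\to1$, where $j_2=[e^{bk}]$ if $\lambda<1$, while for $\lambda=1$ we can choose a nonrandom $j_2\le e^{bk}$ with $\log j_2=o(k)$.

*Step 3: Near misses are negligible.* We show that, uniformly for $j_1<j\le j_2$,
$$P(\Delta_j<d_j\mid\mathcal G)\le(1+o(1))p_j+\pi_j,\qquad\sum_jE\pi_j\to0, \tag{4.3}$$
with a nonrandom $o(1)$ and $\pi_j\ge0$.

Every window ending in block $j$ contains the *core* $(j\ell-k,(j-1)\ell]$. Condition on $\mathcal G$, on the set of core indices with $e_i\le B_0$, and on all pairs outside that set. Let $m$ be the size of the set. Then $\Delta_j$ is a sum of $m$ independent copies of $\psi$, minus a number $y$ fixed by the conditioning. We must compare $H_m(y+d_j)$ with $H_m(y-d_j)$.

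The probability that $m<(1-2\kappa)k$ is at most $2^kp^{\kappa k}$, and its sum over $j\le j_2$ tends to zero. Suppose therefore that $m\ge(1-2\kappa)k$.

If $\lambda=1$ or $j\le k^4$, then $(1+d_j)^2(1+2\log j)=o(k)$ uniformly. So either $H_m(y+d_j)\le j^{-2}$, or Lemma 6(a) applies.

If $\lambda<1$ and $j>k^4$, then $d_j\le C_1k^{-1/2}$. Lemma 6(b) applies unless $y+d_j\le my_1$, in which case
$$H_m(y+d_j)\le(1-p)^{-m}e^{-mI(y_1)}\le e^{-(1-3\kappa)kI(y_1)}.$$
Both exceptional bounds have sums over $j_1<j\le j_2$ tending to zero. This proves (4.3).

By (4.2) and (4.3), the probability that $-d_j\le\Delta_j<d_j$ for some $j_1<j\le\min(j(K),j_2)$ tends to zero. Letting $K\to\infty$, we conclude that
$$P(J\le j_2\text{ and }\nu\text{ lies in block }J)\to1. \tag{4.4}$$

*Step 4: The large errors.* Fix a multiplier $h$, and split $U^h=\check U+\hat U$, where $\check U_n=\sum_{i\le n}h_i\xi_i'$ and $\hat U_n=\sum_{i\le n}h_i\xi_i''$. We claim that
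$$\sup_{n\ge n_1}\|\hat U\|_n\to0\quad\text{in probability.} \tag{4.5}$$
By (2.5) with $g_m=m^{-1/2}\min(1,m/n_1)^\gamma$, the terms $i\le n_0$ contribute $O((n_0/n_1)^\gamma)$ in $L^2$.

For $i\ge2$, let $\alpha_i$ be the centered version of $\xi_i1\{e_i>\sqrt i/\log i\}$. Then $\sum_{2\le i\le n}h_i\alpha_i=o(\sqrt n)$ a.s. Indeed, $e_i>\sqrt i$ occurs only finitely often, and the corresponding means are $o(i^{-1/2})$. For the remaining part, E2 gives
$$\sum_ii^{-1}E[\xi_1^2;\ \sqrt i/\log i<e_1\le\sqrt i]\le C\,E[e_1^2\log\log(3+e_1)]<\infty,$$
so martingale convergence and Kronecker's lemma apply.

For $i>n_0$, the variables $\xi_i''-\alpha_i$ are centered and bounded by $C\sqrt i/\log i$. By E2, their variances are at most
$$C\,E[e_1^2;\ e_1>(i/k)^{1/8}]=o(1/\log\log(i/k)).$$
Up to time $n=2^rk$, these variances sum to $n\cdot o(1/\log r)$, uniformly in $k$. For each $\delta>0$ and all large $r$, the martingale Bernstein inequality (Freedman [1975]) gives
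$$P\Big(\max_{m\le n}\Big|\sum_{n_0<i\le m}h_i(\xi_i''-\alpha_i)\Big|>\delta\sqrt n\Big)\le2\exp\Big\{\frac{-\delta^2}{o(1/\log r)+C\delta/r}\Big\}\le2r^{-2}.$$
Summing over $r\ge\log_2L_k$ proves (4.5).

*Step 5: Regularity.* Given $\mathcal G$, the process $\check U$ is a martingale whose increments have bounded variances and are bounded by $C(i/k)^{1/8}$. Hence $E(\|\check U\|_n^2\mid\mathcal G)\le C$. By Burkholder's inequality, its oscillation over $[(j-1)\ell,j\ell]$, divided by $\sqrt{j\ell}$, has fourth moment at most $Cj^{-3/2}$. The supremum $\omega_k$ of these normalized oscillations over $j>j_1-D$ therefore tends to zero in probability.

Given $\mathcal G$, the variable $\|\check U\|_{(j-D-1)\ell}$ is independent of $\Delta_j$. By (4.2),
$$P\big(J<\infty,\ \|\check U\|_{(J-D-1)\ell}>x\big)\le e^{-K/(D+1)}+C(K+1)x^{-2}.$$
Also $\|\check U\|_{J\ell}\le\|\check U\|_{(J-D-1)\ell}+C\omega_k$. With (4.4), (4.5) and (2.4), this shows that $J\ell$ and $\nu$ are regular.

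The $n$-th increment of $\mathcal LU$ is $\xi_n+O(|(\mathcal LU)_{n-1}|/n)$. On the event in (4.4), therefore,
$$|Z_{J\ell}-Z_\nu|\le C(J\ell)^{-1/2}|U_{J\ell}-U_\nu|+C\|U\|_{J\ell}/J .$$
The right side tends to zero in probability by the preceding bounds with $h\equiv1$. So does $Z''_{J\ell}$, by (2.4) and (4.5). Now (2.8) gives
$$\zeta_\nu+Z'_{J\ell}\to0\quad\text{in probability.} \tag{4.6}$$

*Step 6: Normality of the stopped sum.* We adapt the usual leave-one-out form of Stein's method (Chen, Goldstein and Shao [2011]). Write $E_{\mathcal G}$ for expectation given $\mathcal G$, and put
$$G_i=\Big(\frac{2\beta-1}\ell\Big)^{1/2}\sum_{n\in\text{block }i}\Big(\frac n{i\ell}\Big)^{\beta-1}\xi_n' .$$
Given $\mathcal G$, these variables are independent and centered, with $G_1=0$, $v_i=E_{\mathcal G}G_i^2\le C$ and $E_{\mathcal G}|G_i|^3\le Ci^{3/8}$.

Set $w_{ij}=j^{-1/2}(i/j)^{\beta-1}$ for $i\le j\le j_2$, and $w_{ij}=0$ otherwise, including $j=\infty$. Then $W_j=\sum_iw_{ij}G_i$ equals $Z'_{j\ell}$ for $j\le j_2$. For $j>j_1$,
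$$w_{ij}\le w_i^*:=i^{-1/2}\min(1,i/j_1)^{\beta-1/2}.$$
By dominated convergence, $\epsilon_k=\sum_i(w_i^*)^3i^{3/8}\to0$.

Let $J_i$ be defined like $J$, but ignoring the indices $j=i,\dots,i+D$. Given $\mathcal G$, the pair $(J_i,\,W_{J_i}-w_{iJ_i}G_i)$ is independent of $G_i$. On each sample path, $J_i\ne J$ for at most $D+1$ values of $i$.

For a test function $f$, Stein's equation $g'(x)-xg(x)=f(x)$ has a bounded solution with bounded Lipschitz derivative (loc. cit., Lemma 2.4). We obtain
$$\begin{aligned}E_{\mathcal G}[W_Jg(W_J)]&=\sum_iE_{\mathcal G}[w_{iJ_i}G_i\,g(W_{J_i})]+o(1)\\&=\sum_iE_{\mathcal G}[w_{iJ_i}^2v_i\,g'(W_{J_i})]+o(1)\\&=E_{\mathcal G}[\Sigma_J\,g'(W_J)]+o(1),\qquad\Sigma_j=\sum_iw_{ij}^2v_i .\end{aligned} \tag{4.7}$$
The first error is at most $CE_{\mathcal G}\max_iw_i^*|G_i|\le C\epsilon_k^{1/3}$. The second is at most $C\epsilon_k$, by independence and Taylor expansion about $W_{J_i}-w_{iJ_i}G_i$. The third is at most $C\max_i(w_i^*)^2\le C\epsilon_k^{2/3}$.

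For $n=j\ell$ with $j_1<j\le j_2$,
$$\Sigma_j=(2\beta-1)\sum_{i\le n}i^{-1}(i/n)^{2\beta-1}\operatorname{Var}(\xi_i\mid\mathcal G).$$
The weights sum to $1+o(1)$. The variances are uniformly $1+o(1)$ at hidden indices and zero elsewhere. The supremum over $n$ of the total weight of the non-hidden indices has expectation at most
$$C(n_0/n_1)^{2\beta-1}+C\sum_{i>n_0}i^{-1}(k/i)^{1/4}\to0 .$$
Thus $\Sigma_J$ is bounded and tends to 1 in probability. By (4.7), $E_{\mathcal G}f(W_J)\to0$ in $L^1$. Apply this to $f(-\,\cdot)$, and use (4.4), (4.6) and $\mathcal F_{n_0}\subset\mathcal G$. ∎

*Proof of Theorem 2.* It suffices to consider subsequences along which $\sqrt k(\lambda_k-1)\to a\in[-\infty,\infty]$. Theorem 1 settles finite $a$, and in particular gives necessity. We must prove normality when $a=\pm\infty$.

If $a=\infty$, then
$$S_k^*-\lambda_kV_k=2\sum_{i\le k}r_i-(\lambda_k-1)V_k+O(\log k)$$
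is negative with probability tending to one. Hence $P(N=k)\to1$, and normality follows.

Let $a=-\infty$. Along a further subsequence, $\lambda_k\to\lambda\in(\lambda_*,1]$ and $N/k$ converges in distribution on $[1,\infty]$, say to $T_0$. For each integer $L$ and test function $f$,
$$E[f(\zeta_N);\,N\le Lk]\to0. \tag{4.8}$$
Indeed, $P(N\le Lk)\to0$ if $\lambda<1$, by the law of large numbers, or if $E\varepsilon^4<\infty$, by Donsker's theorem. In the remaining case Lemmas 3 and 5 apply.

Choose $L_k\to\infty$ so slowly that $L_k\le k$ and $\limsup_kP(N\le2L_k^2k)\le P(T_0<\infty)$. Then
$$\lim_{L\to\infty}\limsup_kP(Lk<N\le2L_k^2k)=0. \tag{4.9}$$
Take $n_0,n_1,\nu$ from Lemma 7. We have $N\le\nu$, with equality on $\{N>n_1\}$. Thus $P(N<\infty)\to1$, and by (4.9) and Lemma 7,
$$E[f(\zeta_N);\,N>n_1]=E[f(\zeta_\nu);\,N>n_0]+o(1)\to0 .$$
Together with (4.8) and (4.9), this gives $Ef(\zeta_N)\to0$. ∎

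### 4.3 Remarks

The last term of $X$ in (3.2) comes from the fluctuation of $s_n^2$. It is discarded at (3.15) of Stroup and Braun [1982], although it has the same order as the window term. We have not seen the text of their one-page correction [1984], and claim no priority for noticing this. That term produces the cancellation in (3.3). When $\beta=1$, the estimator depends on the endpoint of a Brownian path, while the correlated part of the stopping statistic depends only on its bridge. This is why skewness does no harm at the optimal gain.

Assumption E2 enters only in Step 4 of Lemma 7, and we do not know whether it can be removed from Theorem 2. Discrete errors with boundaries bounded away from $\frac12$ on the lower side are not covered. Neither are errors whose law depends on the level $x$, as in quantal response.
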